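# When Can a Subgraph Generated Model Be Estimated from One Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a subgraph generated model, links, triangles and other small graphs form independently, and only their union is observed. The existing general theory for a single network requires that subgraphs almost never arise by accident. We replace this requirement with a condition that is necessary and sufficient for consistent estimation. The characterization applies to a class that includes every mixture of cliques, cycles and trees in which no type is of higher order in number than links, at all densities from very sparse to dense. When the condition holds, an estimator built from the frequencies of empty subgraphs is asymptotically normal, and its rate is optimal in every coordinate. When it fails, no estimator is consistent. The underlying central limit theorem and information bound hold for arbitrary subgraphs. We also correct two points in the existing large-network theorem.

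## 1. Introduction

Relationships often form in groups. Three households share risk, four students study together, or one trader recruits several partners. Surveys, however, usually record only which pairs are connected, and often do so for a single community. A researcher who wants to know how often each kind of group forms must therefore separate real groups from patterns that arise when unrelated groups overlap.

The subgraph generated models (SUGMs) of Chandrasekhar and Jackson (2016), henceforth CJ, make this problem precise. CJ show that the parameters are always identified. We ask when one large network contains enough information to estimate them, and how accurately.

### 1.1. Earlier Approaches

CJ's general result for one network is their Theorem 3 (we use the numbering of their revised version). It counts subgraphs from largest to smallest, under conditions that make incidentally generated copies a vanishing fraction of the real ones. Their Proposition 3 allows more incidental generation, but only for links and triangles, and only when average degree grows more slowly than $n^{1/3}$. Neither result has a converse.

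A second literature concerns random intersection graphs, which are unions of random cliques. Karoński, Scheinerman and Singer-Cohen (1999) study their subgraphs through covers, as we do. Karjalainen, van Leeuwaarden and Leskelä (2018) give consistent moment estimators at bounded average degree. Bloznelis, Karjalainen and Leskelä (2021) and Rybarczyk and Serafin (2026) prove limit laws for subgraph counts.

A third literature asks whether hidden cliques can be detected or recovered. Brennan, Bresler and Nagaraj (2020) and Bresler, Guo and Polyanskiy (2023) compare such graphs with Erdős–Rényi graphs. Gong, Li and Xu (2025) find sharp thresholds for one clique size in the presence of noise, and our examples with links and one clique size are close relatives of that detection problem. Bresler, Guo, Polyanskiy and Yao (2025) and Morgan and Guo (2026) study recovery of the individual cliques. Our question is the joint estimation of the rates of several shapes.

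### 1.2. Our Approach

We remove the effect of incidental generation rather than assume that it is small. Real subgraphs then need only exceed the *fluctuations* in the number of their imitations.

Section 2 introduces the exponents that measure incidental generation and the class of *split* models. Section 3 constructs the estimator. Section 4 states the main result, Theorem 1, which gives the exact condition for consistency and the optimal rates in every split model. Section 5 works out examples. Section 6 states the two tools behind the theorem, which apply to all SUGMs. Proofs are in the appendices.

## 2. The Model and Its Exponents

### 2.1. Subgraphs and SUGMs

A graph $A$ is a finite set of links on the positive integers. It has $e(A)$ links, and its set of incident nodes $V(A)$ has size $v(A)$. Let $\#_A(G)$ be the number of copies of $A$ in $G$, not necessarily induced. Let $N(A)$ be the number of copies in the complete graph on $[n]=\{1,\dots,n\}$.

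Fix nonempty, connected, pairwise non-isomorphic *types* $H_1,\dots,H_k$, and let $m_\ell=v(H_\ell)$. A *motif* is a labeled copy of a type. Each motif of type $\ell$ on $[n]$ forms independently with probability
$$\beta_\ell=b_\ell n^{-h_\ell}.$$
We observe the union $g$ of the motifs that form. The exponents $h_\ell$ are fixed. The unknown vector $b$ lies in the set $\mathcal B$ on which all $b_\ell>0$, with $b_\ell<1$ if $h_\ell=0$.

The expected number of motifs of type $\ell$ has order $n^{x_\ell}$, where $x_\ell=m_\ell-h_\ell$. We assume
$$0<x_\ell\le 2,\qquad\text{and we write}\qquad \alpha=2-\max_\ell x_\ell .$$
Outside this range, either a type forms only $O_p(1)$ times or $g$ is complete with probability tending to one. The link density has order $n^{-\alpha}$. For a motif $F$, we write $x_F,h_F,\beta_F$ for the values attached to its type.

### 2.2. Covers

A *configuration* $C$ is a finite set of motifs. Its union is $\cup C$, with node set $V(C)$ of size $v(C)$. The expected number of formed copies of $C$ has order $n^{\delta(C)}$, where
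$$\delta(C)=v(C)-\sum_{F\in C}h_F .$$
For $F\notin C$,
$$\delta(C\cup\{F\})-\delta(C)=x_F-|V(F)\cap V(C)|. \tag{2.1}$$
Thus adding a motif that shares a link with $\cup C$ lowers $\delta$ by at least $\alpha\ge0$.

A configuration $C$ *covers* a nonempty graph $A$ if $A\subset\cup C$ and every member of $C$ shares a link with $A$. The cover is *minimal* if no member can be dropped, and *internal* if every member lies inside $A$. Counting nodes shows that every cover satisfies
$$\delta(C)\le v(A)-\sum_{F\in C}\big(v(F\cap A)-x_F\big). \tag{2.2}$$

Let $w(A)$ be the largest $\delta$ of a cover of $A$. Let $w^\circ(A)$ be the largest $\delta$ of an internal cover, or $-\infty$ if there is none. By (2.1) it suffices to consider minimal covers, of which there are finitely many up to isomorphism. If $A\subset H_j$, then $w(A)\ge x_j$.

### 2.3. Rigid and Saturated Types

We distinguish two kinds of types.

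- $H$ is **rigid** if $\alpha>0$ and $\delta(C)<x_F$ for every minimal cover $C$ of $H$ with $|C|\ge2$ and every $F\in C$. A typical motif then plays no part in assembling an incidental copy of $H$.
- $H$ is **saturated** if $w(A)=w^\circ(A)$ for every nonempty $A\subset H$. Every part of $H$ is then assembled from whole motifs at least as often, in order of magnitude, as in any other way.

A SUGM is **split** if its types are partitioned into a set $\mathcal R$ of rigid types and a set $\mathcal S$ of saturated types, with no type in $\mathcal R$ isomorphic to a subgraph of a type in $\mathcal S$. Either set may be empty. Such a partition exists whenever each type is rigid or saturated: put all saturated types in $\mathcal S$.

For $v(A)\ge3$, let $d(A)=(e(A)-1)/(v(A)-2)$. A graph $H$ is *2-balanced* if $d(A)\le d(H)$ for all $A\subset H$ with $v(A)\geq 3$. Cliques, cycles, trees and complete bipartite graphs are 2-balanced.

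**Proposition 1.** *A SUGM is split in each of the following cases.*

*(a) The link is a type, its exponent is $\max_\ell x_\ell$, and the other types are 2-balanced. One can take $\mathcal R=\{H: v(H)\geq 3,\ \alpha d(H)>1\}$. Then $w(A)=v(A)-\alpha e(A)$ for all nonempty subgraphs $A$ of types in $\mathcal S$.*

*(b) Every nonempty connected subgraph of a type $H_\ell$ is itself a type, with exponent at least $x_\ell$.*

*(c) The link is a type with exponent $2$.*

*(d) All $x_\ell<1$.*

## 3. Identification from Empty Subgraphs

Let $\theta_\ell=-\log(1-\beta_\ell)$ and $\mu_\ell=N(H_\ell)\theta_\ell$, so that $\mu_\ell$ has order $n^{x_\ell}$. The probability that $g$ contains no link of $B$ is
$$q(B)=\exp\Big(-\sum_{F:\,F\cap B\ne\emptyset}\theta_F\Big).$$
Since $\sum_{B\subset A}(-1)^{e(B)}\mathbf 1[B\cap F=\emptyset]=\mathbf 1[A\subset F]$, every nonempty $A$ satisfies
$$N(A)\sum_{B\subset A}(-1)^{e(B)}\log q(B)=\sum_j\mu_j\,\#_A(H_j). \tag{3.1}$$
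This is the classical inversion for random sets that are infinitely divisible under unions (Matheron, 1975). It is linear in $\mu$ however much the motifs overlap.

Let $\hat q(B)$ be the fraction of copies of $B$ on $[n]$ that contain no link of $g$, with $\hat q(\emptyset)=1$. A *counting rule* is a finite combination $\varphi=\sum_Aa_A\#_A$ over non-isomorphic, nonempty, connected graphs, with coefficients that do not depend on $n$. Define
$$T(\varphi)=\sum_Aa_AN(A)\sum_{B\subset A}(-1)^{e(B)}\log\hat q(B), \tag{3.2}$$
with an arbitrary value if some $\hat q(B)=0$. By (3.1), $T(\varphi)$ estimates $\sum_j\mu_j\varphi(H_j)$. Given rules with $\varphi_\ell(H_j)=\mathbf 1[j=\ell]$, our estimator is
$$\hat\mu_\ell=T(\varphi_\ell),\qquad \hat\beta_\ell=1-e^{-\hat\mu_\ell/N(H_\ell)},\qquad \hat b_\ell=n^{h_\ell}\hat\beta_\ell . \tag{3.3}$$

Many rules have this property, and they differ in precision. To compare them, put
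$$D_C\varphi=\sum_{C'\subset C}(-1)^{|C\setminus C'|}\varphi(\cup C'),\qquad \rho_F=\frac{\beta_F}{1-\beta_F},\qquad \rho^C=\prod_{F\in C}\rho_F .$$
The relevant covariance matrix has entries
$$V_{n,\ell j}=\sum_{C\neq\emptyset}\rho^C\,D_C\varphi_\ell\,D_C\varphi_j,$$
where the sum runs over configurations on $[n]$.

## 4. Estimation and Asymptotics

### 4.1. The Exact Condition

In a split SUGM, we assign each type a *noise exponent* $s_\ell$. Write $u_A=(\#_A(H_j))_{j\in\mathcal S}$.

- For $\ell\in\mathcal R$, let $s_\ell=w^\circ(H_\ell)$.
- For $\ell\in\mathcal S$, let $s_\ell$ be the least $s$ such that the $\ell$th unit vector lies in the span of $\{u_A: A\text{ connected},\ w(A)\le s\}$.

The second definition makes sense because the vectors $u_{H_j}$, $j\in\mathcal S$, form a triangular basis. Both definitions are finite computations.

**Theorem 1.** *Consider a split SUGM.*

*(i) Suppose that*
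$$s_\ell<2x_\ell\quad\text{for every }\ell. \tag{4.1}$$
*There are counting rules, depending only on the types and exponents, such that for every $b\in\mathcal B$ the estimator (3.3) satisfies*
$$\hat b\xrightarrow{\ \mathrm P\ }b\qquad\text{and}\qquad V_n^{-1/2}(\hat\mu-\mu)\rightsquigarrow\mathcal N(0,I).$$
*Each $n^{x_\ell-s_\ell/2}(\hat b_\ell-b_\ell)$ has a centered, nondegenerate normal limit. Standard errors and Wald statistics may use $V_n$ evaluated at $\hat b$.*

*(ii) Under (4.1), these rates are optimal: no estimator of $b_\ell$ has error $o_p(n^{s_\ell/2-x_\ell})$ at every $b$ in a nonempty open subset of $\mathcal B$.*

*(iii) If (4.1) fails, no estimator of $b$ is consistent at every $b$ in a nonempty open subset of $\mathcal B$.*

Informally, the $n^{x_\ell}$ real motifs compete with $n^{s_\ell}$ imitations, whose number fluctuates by $n^{s_\ell/2}$.

### 4.2. Comparison with Direct Counts

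CJ's Theorem 3 has three conditions. In our notation, their (4.2) says that $\alpha>0$. Their (4.3) says that incidental covers of $H_\ell$ have $\delta<x_\ell$. Their (4.4) is the inequality in the definition of rigidity. They impose the last two only on covers by types no larger than $H_\ell$, a point to which we return below.

**Corollary 1.** *Suppose that all types are rigid. Then $b$ can be estimated consistently if and only if $w^\circ(H_\ell)<2x_\ell$ for all $\ell$.*

*If every minimal internal cover of each $H_\ell$ with at least two members has $\delta<x_\ell$, then the variables $(\hat\beta_\ell-\beta_\ell)\sqrt{N(H_\ell)/\beta_\ell}$ converge jointly to independent standard normals. This is the limit obtained by observing the motifs themselves.*

Thus the bound $x_\ell$ can be doubled, only internal covers matter, and no further relaxation is possible. Saturated types need neither rigidity nor $\alpha>0$.

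Two points in CJ's Theorem 3 need correction.

First, its conditions do not center the direct count. Take links and triangles with a common exponent $x\in(6/5,3/2)$, so that all three conditions hold. Triples of links create order $n^{3x-3}$ extra triangles, which exceeds the claimed standard deviation $n^{x/2}$. The standardized direct count therefore diverges. Corollary 1 supplies an estimator with the intended limit.

Second, covers by larger types cannot be ignored. Example 4 satisfies CJ's conditions as stated but admits no consistent estimator. For this reason our definition of rigidity involves covers by all types.

## 5. Applications

The first three examples use Proposition 1(a). In Examples 2 and 3 all exponents equal $x$, so rigidity gives $s_\ell=x$ on $\mathcal R$, and only $\mathcal S$ matters for consistency.

### 5.1. Example 1: Links and Triangles

Let $0\le h_L<2$ and $h_L+1\le h_T<3$. If $h_L>1/2$, then $s_L=x_L$ and $s_T=\max(x_T,3-3h_L)$. If $h_L\le1/2$, then $s_L=s_T=3-3h_L$. Consistent estimation is therefore possible exactly when
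$$h_T<\tfrac32(1+h_L).$$
CJ's Proposition 3 covers the part of this region where $h_L>2/3$ and $h_T\le3h_L$. The full region allows average degree of order $n$.

### 5.2. Example 2: Cliques

Take $K_2,K_3,K_4,K_5$. If $\alpha>1/8$, then $m-\alpha\binom m2<2x$ for $2\le m\le5$, so (4.1) holds.

If $\alpha\le1/8$, all four types are in $\mathcal S$. The vector $u_A$ is proportional to $\big(\binom m{v(A)}\big)_{m=2}^5$, so a spanning set must include a graph on five nodes. Every such graph has $w\ge5-10\alpha\ge2x$.

The model is therefore consistently estimable exactly when $x<15/8$.

### 5.3. Example 3: Stars

Take $r\ge3$ different stars, one of which is the link. If $x<1$, only the link is in $\mathcal S$ and (4.1) holds.

If $x\ge1$, all types are in $\mathcal S$. The star with $j$ links has $w=1+j(x-1)$, and it occurs $\binom tj$ times in the star with $t$ links. By polynomial interpolation, the vectors for $j=1,\dots,r$ form a basis. Hence $\max_\ell s_\ell=1+r(x-1)$, and the exact condition is
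$$x<\frac{r-1}{r-2}.$$
It depends on the number of star types and not on their sizes. CJ's Corollary 1 requires $x<1$.

### 5.4. Example 4: Rare Links among Common Cliques

Take 4-cliques, triangles and links, with exponents $1.55$, $1$ and $0.04$. CJ's conditions follow from (A.1) below. Apply it to $K_4$ in the whole model, and to the triangle in the model without $K_4$.

Nevertheless, the link parameter cannot be estimated consistently, as we prove in Appendix A. About $n^{0.1}$ triangles have two sides hidden inside 4-cliques, and their third sides imitate links. Their number fluctuates by $n^{0.05}$, while only about $n^{0.04}$ links form.

## 6. A Central Limit Theorem and an Information Bound

The results of this section do not assume that the model is split.

Let $\xi_F$ indicate that $F$ forms, and put $z_F=(\xi_F-\beta_F)/(1-\beta_F)$ and $z^C=\prod_{F\in C}z_F$. The variables $z^C$ are orthogonal, with $\mathrm E(z^C)^2=\rho^C$. Define
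$$L(\varphi)=\sum_{C\ne\emptyset}z^CD_C\varphi .$$
Thus $V_n$ is the covariance matrix of the $L(\varphi_\ell)$.

A counting rule has *level* $s$ if $D_C\varphi\neq0$ implies $\delta(C)\le s$. It is *regular at level* $s$ if, in addition, $D_C\varphi\ne0$ and $\delta(C)=s$ imply $\delta(C')>0$ for every nonempty $C'\subset C$.

**Theorem 2.** *(i) If $\varphi$ has level $s$, then $\operatorname{var}L(\varphi)=O(n^s)$ and*
$$T(\varphi)-\sum_j\mu_j\varphi(H_j)=L(\varphi)+O_p\big(n^{(s-1)/2}\big).$$

*(ii) If $\psi_1,\dots,\psi_p$ are regular at levels $t_1,\dots,t_p$, then $(n^{-t_i/2}L(\psi_i))_i\rightsquigarrow\mathcal N(0,\Sigma(b))$. The covariance matrices converge to $\Sigma(b)$ locally uniformly in $b$.*

*(iii) The matrix $\Sigma(b)$ is nonsingular unless, for some $t$, a nontrivial combination $\psi$ of the $\psi_i$ with $t_i=t$ has $D_C\psi=0$ for all $C$ with $\delta(C)\ge t$.*

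The remainder in (i) benefits from all cancellations within $\varphi$. This is what allows a rare type to be estimated alongside much more common ones.

**Corollary 2.** *In any SUGM, suppose that $s<2x_\ell$ and that the $\ell$th unit vector of $\mathbb R^k$ lies in the span of the vectors $(\#_A(H_j))_{j\le k}$ with $A$ connected and $w(A)\le s$. Then some rule makes $\hat b_\ell$ consistent, and $n^{x_\ell-s/2}(\hat b_\ell-b_\ell)$ has a centered, possibly degenerate, normal limit.*

For the converse, regard $D_C$ as a linear functional on all isomorphism-invariant functions $\varphi$ of graphs with $\varphi(\emptyset)=0$. Let $\mathcal D_t$ be the set of finite linear combinations of the $D_C$ with $C\neq\emptyset$ and $\delta(C)\ge t$.

**Proposition 2.** *Suppose that the functional $\varphi\mapsto\sum_jc_j\varphi(H_j)$ lies in $\mathcal D_t$, and that $t\le2x_j$ whenever $c_j\ne0$. If $c_\ell\ne0$, no estimator of $b_\ell$ has error $o_p(n^{t/2-x_\ell})$ at every $b$ in a nonempty open subset of $\mathcal B$.*

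## 7. Concluding Remarks

For split models, a finite calculation determines whether one network suffices and gives the best rate for each parameter.

For other models, Corollary 2 and Proposition 2 give bounds that need not meet. With links and triangles and $x_L<x_T$, $x_T>3/2$, for example, Corollary 2 shows that $2x_L>3(x_T-1)$ is sufficient, but we have not proved it necessary. We have also treated the exponents as known and omitted node characteristics. Selecting the rules from the data and allowing covariates are natural next steps.

## Appendix A. Proofs

This appendix uses Theorem 2 and Proposition 2, which are proved independently in Appendix B. Write $e^*=\max_\ell e(H_\ell)$. We repeatedly use two facts: $h_F\ge0$, and $D_C\#_A=0$ unless $C$ covers a copy of $A$. The second holds because $D_C\mathbf 1[A\subset\cdot\,]$ vanishes if $A\not\subset\cup C$ or if some member of $C$ shares no link with $A$.

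**Proof of Proposition 1.** (a) Suppose that $H$ is the link or that $\alpha d(H)\le1$. Every nonempty $B\subset H$ satisfies $\alpha(e(B)-1)\le v(B)-2$, and hence $v(B)-x_F\ge\alpha e(B)$ for every motif $F$. By (2.2), every cover of $A\subset H$ has $\delta\le v(A)-\alpha e(A)$. The cover by single links attains this bound, so $H$ is saturated.

Now suppose that $\alpha d>1$, where $d=d(H)$. Let $F_1,\dots,F_r$ cover $H$, in any order. Since $v(F_i\cap H)-2\ge(e(F_i\cap H)-1)/d$, inequality (2.2) gives
$$\delta(C)\le x_{F_1}+v(H)-2-\frac{e(H)-r}{d}-(r-1)\alpha=x_{F_1}-(r-1)\Big(\alpha-\frac1d\Big). \tag{A.1}$$
Thus $H$ is rigid. This calculation uses no assumption on the exponent of links. Finally, 2-balance prevents a type in $\mathcal R$ from lying inside a type in $\mathcal S$.

(b) In a cover of $A$, replace each $F$ by the components of $F\cap A$. These are motifs whose $h$-values sum to at most $v(F\cap A)-x_F$. By (2.2), the resulting internal cover has at least as large a $\delta$.

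(c) When $\alpha=0$, the first paragraph of (a) applies to every $H$.

(d) A cover of a connected graph can be listed, starting from any member, so that each later member shares a node with an earlier one. By (2.1), each addition strictly lowers $\delta$. All types are therefore rigid. ∎

**Lemma A.1.** *There is $\gamma>0$ with the following property. Let $H$ be a motif of a rigid type, and let $C'\subset C$ with $H\subset\cup C$. Suppose that some member of $C'$, and every member of $C\setminus C'$, shares a link with $H$. Then*
$$\delta(C)\le\delta(C')-\gamma|C\setminus C'|.$$

**Proof.** Choose $\gamma_1\in(0,\alpha]$ no larger than any of the finitely many gaps $x_F-\delta(C)$ in the definition of rigidity, over all rigid types. Take a minimal $E\subset C\setminus C'$ with $H\subset\cup(C'\cup E)$. Then $|E|\le e^*$. Once $E$ has been added, each remaining member lowers $\delta$ by at least $\alpha$. It suffices to show that adding a nonempty $E$ lowers $\delta$ by at least $\gamma_1$, for then $\gamma=\gamma_1/e^*$ works.

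Let $U=V(H)\cap V(C')$. Then
$$\delta(C'\cup E)-\delta(C')\le\Delta:=|V(E)\setminus U|-\sum_{F\in E}h_F .$$
If $U=V(H)$, each member of $E$ has at least two nodes in $U$, and $\Delta\le-\alpha$.

Otherwise, obtain a motif $H'$ from $H$ by replacing the nodes outside $U$ with new nodes. It contains every link of $H\cap(\cup C')$. Hence $E\cup\{H'\}$ covers $H$, and its $\delta$ equals $x_H+\Delta$. Let $M$ be a minimal subcover.

- If $H'\in M$, then $|M|\ge2$, so $x_H+\Delta\le\delta(M)\le x_H-\gamma_1$.
- If $H'\notin M$, then $x_H+\Delta\le\delta(M)+x_H-2\le x_H-\alpha$. Here $\delta(M)\le2-\alpha$, either by rigidity or because $|M|=1$.

In every case $\Delta\le-\gamma_1$. ∎

In particular, if $C$ covers a rigid $H$, then
$$\delta(C')\ge\delta(C)\quad\text{for all nonempty }C'\subset C. \tag{A.2}$$
Apply this to the members of an optimal internal cover that share a link with $A$. It gives
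$$w(A)\ge w^\circ(H)\quad\text{for all nonempty }A\subset H. \tag{A.3}$$

The next rule counts copies that no other motif of a type in $\mathcal R$ overlaps from outside. It is a variant of CJ's direct count, and of the maximal cliques used in hypergraph recovery.

**Lemma A.2.** *In a split SUGM, each $\ell\in\mathcal R$ has a counting rule $\varphi_\ell$ that is regular at level $s_\ell$, satisfies $\varphi_\ell(H_j)=\mathbf 1[j=\ell]$, and involves only graphs containing a copy of $H_\ell$.*

**Proof.** For a motif $H$ of type $\ell$, let
$$\chi_H(G)=\mathbf 1[H\subset G]\prod_B\big(1-\mathbf 1[B\subset G]\big).$$
Here $B$ ranges over the motifs with types in $\mathcal R$ that share a link with $H$ and are not contained in $H$. Put $\psi=\sum_H\chi_H$.

Then $\psi(H_j)=\mathbf 1[j=\ell]$. Indeed, a type in $\mathcal S$ contains no copy of $H_\ell$, while for $j\in\mathcal R$ and $H\subsetneq H_j$, the graph $H_j$ is itself one of the $B$.

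*Truncation.* Call $\Gamma=H\cup B_1\cup\dots\cup B_r$ a *bundle* if the $B_i$ are motifs with types in $\mathcal R$, each sharing a link with $H$. Expanding the product writes $\psi=\sum_\Gamma a_\Gamma\#_\Gamma$ over bundles. On any given graph, finitely many terms are nonzero.

Let $C$ cover a bundle, and let $C_0\subset C$ be any nonempty set of members that share a link with $H$. Add to $C_0$ the remaining members that share a link with $H$, then those that share a link with $B_1$, and so on. Lemma A.1 applies at each step, so
$$\delta(C)\le\delta(C_0)-\gamma|C\setminus C_0|. \tag{A.4}$$
Taking $|C_0|=1$ and using $|C|\ge e(\Gamma)/e^*$, we find $J\ge e^*$ such that $w(\Gamma)\le0$ whenever $e(\Gamma)>J$. Define
$$\varphi_\ell=\sum_{e(\Gamma)\le J}a_\Gamma\#_\Gamma .$$
It agrees with $\psi$ on the types, and $D_C\varphi_\ell=D_C\psi$ whenever $\delta(C)>0$.

*Regularity.* Suppose that $D_C\varphi_\ell\ne0$ and $\delta(C)\ge s_\ell$. Since $s_\ell\ge x_\ell>0$, we have $D_C\chi_H\ne0$ for some $H\subset\cup C$. Let $\Gamma$ be the bundle formed by $H$ and all motifs inside $\cup C$ that have types in $\mathcal R$ and share a link with $H$. For $G\subset\cup C$, the value $\chi_H(G)$ depends only on $G\cap\Gamma$. Every member of $C$ must therefore share a link with $\Gamma$, so $C$ covers $\Gamma$.

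Choose $C_1\subset C$ with $\chi_H(\cup C_1)=1$, and let $C_0$ consist of its members that share a link with $H$. Then $C_0$ covers $H$, and its members with types in $\mathcal R$ lie inside $H$. Replace each other member $F$ by an optimal internal cover of $F\cap H$. By saturation, the $h$-values of this replacement sum to
$$v(F\cap H)-w(F\cap H)\le v(F\cap H)-x_F.$$
We obtain an internal cover of $H$, and (2.2) shows that $\delta(C_0)\le w^\circ(H)=s_\ell$. Now (A.4) forces $C=C_0$ and $\delta(C)=s_\ell$. Regularity follows from (A.2). ∎

**Lemma A.3.** *If $A$ is a nonempty connected subgraph of a type, then $\#_A$ is regular at level $w(A)$.*

**Proof.** The level follows from the definition of $w$. Let $C$ cover $A$ with $\delta(C)=w(A)$. Let $C'\subset C$ be nonempty, and put $C''=C\setminus C'$. Choose a motif $F$ containing $A\cap(\cup C')$ whose other nodes are new. Then $C''\cup\{F\}$ covers $A$, so
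$$\delta(C)\ge\delta(C''\cup\{F\})\ge\delta(C'')+x_F-|V(C')\cap V(C'')|=\delta(C)-\delta(C')+x_F .$$
Hence $\delta(C')\ge x_F>0$. ∎

Let $d_A\varphi=\sum_{B\subset A}(-1)^{e(A\setminus B)}\varphi(B)$. By Möbius inversion, $\varphi(G)=\sum_{\emptyset\neq A\subset G}d_A\varphi$. For a counting rule, $d_A\varphi$ is the coefficient of $\#_A$.

**Lemma A.4.** *In a split SUGM:*

*(a) for $\ell\in\mathcal R$, the functional $\varphi\mapsto\varphi(H_\ell)$ lies in $\mathcal D_{s_\ell}$;*

*(b) for every nonempty subgraph $A$ of a type in $\mathcal S$, connected or not, $d_A\in\mathcal D_{w(A)}$.*

**Proof.** (a) If $C$ is an optimal internal cover, then $\varphi(H_\ell)=\sum_{\emptyset\ne C'\subset C}D_{C'}\varphi$. Apply (A.2).

(b) Work with formal combinations of symbols $[G]$, one for each labeled graph, multiplied by $[G][G']=[G\cup G']$. The symbol $[G]$ acts on $\varphi$ by evaluation. Then
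$$D_C=\prod_{F\in C}([F]-1),\qquad d_A=\prod_{e\in A}([e]-1).$$
Since $([G]-1)^2=-([G]-1)$, we have $D_CD_{C'}=\pm D_{C\cup C'}$ and $d_Ad_{A'}=\pm d_{A\cup A'}$.

We show by induction on $e(A)$ that $d_A$ is a combination of terms $D_C$ with $C\ne\emptyset$, $\cup C\subset A$ and $\delta(C)\ge w(A)$. By saturation, some minimal internal cover $\{F_1,\dots,F_r\}$ attains $w(A)$.

If $r=1$, then $A$ is a motif with $x_A=w(A)$, and
$$d_A=D_{\{A\}}-\sum_{\emptyset\ne B\subsetneq A}d_B.$$
Each $B$ has $w(B)\ge x_A$, so the claim follows.

If $r\ge2$, each $F_i$ is a proper subgraph of $A$, and $d_A=\pm\prod_id_{F_i}$. By induction, this is a combination of terms $D_C$ with $C=C_1\cup\dots\cup C_r$, where $\cup C_i\subset F_i$ and $\delta(C_i)\ge w(F_i)\ge x_{F_i}$. Every node of $V(A)\setminus V(C)$ lies in some $V(F_i)\setminus V(C_i)$. Therefore
$$\delta(C)\ge v(A)-\sum_i\big(v(F_i)-\delta(C_i)\big)\ge v(A)-\sum_ih_{F_i}=w(A).\qquad∎$$

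**Proof of Theorem 1.** *The rules.* List the connected subgraphs of types in $\mathcal S$ in nondecreasing order of $w$. Keep a graph if its vector $u_A$ is outside the span of the earlier ones. Call the kept graphs $\Gamma_1,\dots,\Gamma_{|\mathcal S|}$.

For $\ell\in\mathcal R$, use the rule of Lemma A.2. For $\ell\in\mathcal S$, write the $\ell$th unit vector as $\sum_ia_iu_{\Gamma_i}$. By construction, $\max\{w(\Gamma_i):a_i\ne0\}=s_\ell$. Set
$$\varphi_\ell=\sum_ia_i\Big(\#_{\Gamma_i}-\sum_{j\in\mathcal R}\#_{\Gamma_i}(H_j)\,\varphi_j\Big). \tag{A.5}$$
Then $\varphi_\ell(H_j)=\mathbf 1[j=\ell]$ for all $j$. By (A.3), each $\varphi_j$ that appears in (A.5) has $s_j\le s_\ell$.

*Part (i).* The rules $\#_{\Gamma_i}$, together with the $\varphi_j$ for $j\in\mathcal R$, form a second basis of the span of $\varphi_1,\dots,\varphi_k$. By Lemmas A.2 and A.3, they are regular at levels $w(\Gamma_i)$ and $s_j$.

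We check Theorem 2(iii) for this basis. Let $\psi$ be a combination of the basis rules whose assigned level is $t$, and suppose that $\mathcal D_t$ annihilates $\psi$. No $\Gamma_i$ contains a type in $\mathcal R$, so the coefficient of $\#_{\Gamma_i}$ in the combination is $d_{\Gamma_i}\psi$. It vanishes by Lemma A.4(b). The coefficient of $\varphi_j$ is then $\psi(H_j)$, which vanishes by Lemma A.4(a). Thus $\Sigma$ is nonsingular.

Let $M_n$ be the invertible matrix that changes to this basis and divides each coordinate by $n^{t/2}$, where $t$ is its level. Theorem 2 gives
$$M_n(\hat\mu-\mu)\rightsquigarrow\mathcal N(0,\Sigma),\qquad M_nV_nM_n'\to\Sigma .$$
The vector $V_n^{-1/2}(\hat\mu-\mu)$ is a deterministic orthogonal transformation of $(M_nV_nM_n')^{-1/2}M_n(\hat\mu-\mu)$. By compactness of the orthogonal group, it converges to $\mathcal N(0,I)$.

The highest level in the expansion of $\varphi_\ell$ is $s_\ell$. Hence $n^{-s_\ell/2}(\hat\mu_\ell-\mu_\ell)$ has a nondegenerate normal limit. Under (4.1), $\hat\mu_\ell/\mu_\ell\to1$ in probability, and the delta method gives the claims about $\hat b_\ell$. Locally uniform convergence gives $M_nV_n(\hat b)M_n'\to\Sigma(b)$ in probability, which justifies the estimated standard errors and Wald statistics.

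*Parts (ii) and (iii).* Fix $\ell$. We construct $c$ with $c_\ell=1$, with $s_j\ge s_\ell$ whenever $c_j\neq 0$, and such that the functional $\sum_jc_j\varphi(H_j)$ lies in $\mathcal D_t$ for
$$t=\min\Big(s_\ell,\ \min_{j:c_j\ne0}2x_j\Big).$$
For $\ell\in\mathcal R$, the unit vector works by Lemma A.4(a).

For $\ell\in\mathcal S$, the definition of $s_\ell$ provides $c$ supported on $\mathcal S$, with $c_\ell=1$ and $c\cdot u_A=0$ for all connected $A$ with $w(A)<s_\ell$. If $s_j<s_\ell$, then $c_j=0$. Summing over isomorphism classes of nonempty graphs,
$$\sum_jc_j\varphi(H_j)=\sum_A(c\cdot u_A)\,d_A\varphi .$$
A connected $A$ that contributes has $w(A)\ge s_\ell$. A disconnected $A$ that contributes lies in some $H_j$ with $c_j\ne0$. Covering its components by node-disjoint copies of $H_j$ gives $w(A)\ge2x_j$. Lemma A.4(b) now places the functional in $\mathcal D_t$.

Under (4.1) we have $t=s_\ell$, and Proposition 2 gives (ii). If instead $s_\ell\ge2x_\ell$, then $t=2x_j$ for some $j$ with $c_j\neq0$. Proposition 2 applied to this coordinate gives (iii). ∎

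**Proof of Corollary 1.** Take $\mathcal S=\emptyset$ in Theorem 1. Under the additional hypothesis, $s_\ell=x_\ell$. The proof of Lemma A.2 shows that any $C$ with $D_C\varphi_\ell\ne0$ and $\delta(C)=x_\ell$ is an internal cover of a copy of $H_\ell$. The hypothesis and $\alpha>0$ force it to be a single motif of type $\ell$. By (B.3) below, $\Sigma$ is diagonal and $V_{n,\ell\ell}\sim N(H_\ell)\beta_\ell$. Apply the delta method, noting that $\beta_\ell\to0$. ∎

**Proof of Corollary 2.** The span condition gives a combination $\varphi_\ell$ of counts of connected subgraphs of types, each with $w\le s$, such that $\varphi_\ell(H_j)=\mathbf 1[j=\ell]$. By Lemma A.3 it is regular at level $s$. Apply Theorem 2 and the delta method. ∎

**Proof for Example 4.** Let $F=\{e,e',e''\}$ be a triangle. Extend $e'$ and $e''$ to 4-cliques $K$ and $K'$, using new nodes. Since $\{e\}\cup K\cup K'=F\cup K\cup K'$, the algebra of Lemma A.4 gives
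$$(D_{\{e\}}-D_{\{F\}})(1+D_{\{K\}})(1+D_{\{K'\}})=0.$$
Thus $D_{\{e\}}$ is a combination of terms whose configurations are isomorphic to
$$\{F\},\quad\{F,K\},\quad\{F,K,K'\},\quad\{e,K\},\quad\{e,K,K'\}.$$
Their values of $\delta$ are $1$, $0.55$, $0.1$, $0.59$ and $0.14$. All exceed $2x_L=0.08$, so Proposition 2 applies with $t=2x_L$. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 2

### B.1. Two Lemmas

Constants below are uniform for $b$ in compact subsets of $\mathcal B$. Since all $x_\ell\le2$, the sum of $\rho_F$ over the motifs containing a given link is $O(1)$.

**Lemma B.1.** *If a counting rule $\varphi$ has level $s$, then for every fixed $K\geq1$,*
$$\sum_CK^{|C|}\rho^C(D_C\varphi)^2=O(n^s).$$

**Proof.** A counting rule grows polynomially in the number of links, so $|D_C\varphi|\le K_0^{|C|}$ for some $K_0$.

Suppose that $D_C\varphi\ne0$. Then $C$ covers a copy of one of the finitely many graphs in $\varphi$. Start with a minimal subcover $C_1$. If $\delta(C_1)>s$, then $\delta(C_1)>\delta(C)$, and (2.1) shows that one of the following holds:

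- a remaining member has $x_F<2$;
- a remaining member has at least three nodes in $V(C_1)$;
- two remaining members share a node outside $V(C_1)$.

Adding that member or pair lowers $\delta(C_1)$ by at least a fixed positive amount. After boundedly many steps we obtain $C_1\subset C$ of bounded size with $\delta(C_1)\le s$. Every other member shares a link with $\cup C_1$.

With $K_1=KK_0^2$, the sum is therefore at most
$$\sum_{C_1}K_1^{|C_1|}\rho^{C_1}\prod_{F:\,F\cap(\cup C_1)\ne\emptyset}(1+K_1\rho_F).$$
The product is $O(1)$. The $C_1$ fall into finitely many isomorphism classes, each contributing $O(n^s)$. ∎

For an isomorphism class $\tau$ of nonempty configurations, let $Z_\tau=\sum_{C\in\tau}z^C$, summing over copies on $[n]$. For fixed $\tau$,
$$n^{-\delta(\tau)}\operatorname{var}Z_\tau\to\kappa_\tau(b)>0$$
locally uniformly in $b$. The next lemma adapts the moment argument of Janson (1994) from independent links to independent motifs.

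**Lemma B.2.** *Take finitely many distinct classes whose unions are connected and whose nonempty subconfigurations all have $\delta>0$. The variables $n^{-\delta(\tau)/2}Z_\tau$ converge jointly to independent $\mathcal N(0,\kappa_\tau)$ variables.*

**Proof.** Expand a mixed moment into terms $\mathrm E\prod_{i=1}^rz^{C_i}$, and put $C=C_1\cup\dots\cup C_r$. A term vanishes unless every motif of $C$ occurs at least twice. Since $\mathrm E|z_F|^j=O(\beta_F)$ for fixed $j\geq2$, each remaining isomorphism pattern contributes $O(n^{\delta(C)})$.

For configurations $X$ and $Y$,
$$\delta(X)+\delta(Y)-\delta(X\cup Y)-\delta(X\cap Y)=|V(X)\cap V(Y)|-v(X\cap Y)\ge0.$$
Let $C_i^-$ and $C_i^+$ be the sets of members of $C_i$ that occur earlier and later in the list, respectively. Their union is $C_i$. Adding the $C_i$ in forward and in reverse order gives
$$2\delta(C)\le\sum_i\big(2\delta(C_i)-\delta(C_i^-)-\delta(C_i^+)\big)\le\sum_i\delta(C_i).$$

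Equality requires $C_i^-$ and $C_i^+$ to have no common motif and no common node. By connectedness, one of them is empty. This must hold for every ordering of the list, so each $C_i$ shares motifs with exactly one other. The two are then equal, and equality also requires different pairs to be node-disjoint.

These pairings give the Gaussian moments in the limit, and all other patterns vanish after normalization. ∎

### B.2. Proof of Theorem 2

*Part (i).* The variance bound follows from Lemma B.1.

Put $\varepsilon(B)=\hat q(B)/q(B)-1$. For a function $f$ of labeled graphs, write
$$\langle f\rangle=\sum_Aa_A\sum_{A'\cong A}\ \sum_{B\subset A'}(-1)^{e(B)}f(B),$$
where $A'$ runs over copies on $[n]$. By (3.1), the estimation error is $\langle\log(1+\varepsilon)\rangle$.

We first note that $\varepsilon(B)=O_p(n^{-1/2})$. For two copies $B'$ and $B''$ of $B$, the covariance of the normalized indicators of being empty is
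$$\exp\Big(\sum_{F:\,F\cap B'\neq\emptyset,\ F\cap B''\neq\emptyset}\theta_F\Big)-1 .$$
This is $O(n^{-2})$ for node-disjoint copies and $O(1)$ for the remaining fraction $O(1/n)$ of pairs.

Expand the logarithm to a fixed order. The coefficients in $\langle\cdot\rangle$ grow polynomially in $n$, so a large enough order makes the Taylor remainder $O_p(n^{(s-1)/2})$. It remains to show that $\langle\varepsilon\rangle=L(\varphi)$, and that $\langle\varepsilon^r\rangle=O_p(n^{(s-1)/2})$ for each fixed $r\ge2$.

Let $\iota(C,B)$ indicate that every member of $C$ shares a link with $B$. We have
$$\frac{\mathbf 1[g\cap B=\emptyset]}{q(B)}=\prod_{F:\,F\cap B\ne\emptyset}(1-z_F).$$
Averaging over relabelings, with $C_\tau$ uniformly distributed in $\tau$, gives
$$\varepsilon(B)=\sum_\tau(-1)^{|C_\tau|}Z_\tau\,\mathrm E\,\iota(C_\tau,B). \tag{B.1}$$
Also $D_C\mathbf 1[B\cap\cdot=\emptyset]=(-1)^{|C|}\iota(C,B)$. Inclusion–exclusion therefore gives
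$$\langle\iota(C,\cdot)\rangle=(-1)^{|C|}D_C\varphi . \tag{B.2}$$
Together these prove $\langle\varepsilon\rangle=L(\varphi)$.

Let $\varepsilon_1,\dots,\varepsilon_r$ be independent copies of $\varepsilon$. We have $\prod_i\iota(C_i,B)=\iota(C_1\cup\dots\cup C_r,B)$. Hence (B.1), (B.2) and orthogonality yield
$$\mathrm E\langle\varepsilon_1\cdots\varepsilon_r\rangle^2\le\sum_{\tau_1,\dots,\tau_r}\Big(\prod_i\operatorname{var}Z_{\tau_i}\Big)\big(\mathrm E|D_C\varphi|\big)^2,$$
where $C$ is the union of independent uniform configurations $C_{\tau_1},\dots,C_{\tau_r}$.

If $D_C\varphi\neq0$, then $C$ covers a connected graph, so $\cup C$ is connected. In that case $C_{\tau_1}$ shares a node with another $C_{\tau_i}$. This event has probability at most $v(\tau_1)\sum_{i>1}v(\tau_i)/n$. For every realization of $C$, that bound is at most $rm^2|C|^2/n$, where $m=\max_\ell m_\ell$. By Cauchy–Schwarz,
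$$\mathrm E\langle\varepsilon_1\cdots\varepsilon_r\rangle^2\le\frac{rm^2}n\sum_C|C|^2(D_C\varphi)^2\sum_{C_1\cup\dots\cup C_r=C}\ \prod_i\rho^{C_i}.$$
The inner sum is at most $\prod_{F\in C}((1+\rho_F)^r-1)\le K^{|C|}\rho^C$. By Lemma B.1, the right side is $O(n^{s-1})$.

Finally, the relevant values of $\varepsilon$ form a centered vector of bounded dimension. Write it as a linear image of a vector $\eta$ with identity covariance and no larger dimension. For suitable deterministic coefficients,
$$\langle\varepsilon^r\rangle=\sum t_{i_1\dots i_r}\eta_{i_1}\cdots\eta_{i_r},\qquad \sum t_{i_1\dots i_r}^2=\mathrm E\langle\varepsilon_1\cdots\varepsilon_r\rangle^2 .$$
Since $|\eta|=O_p(1)$, Cauchy–Schwarz gives $\langle\varepsilon^r\rangle=O_p(n^{(s-1)/2})$.

*Parts (ii) and (iii).* Write $L(\psi_i)=\sum_\tau Z_\tau D_\tau\psi_i$. By Lemma B.1 with $K=2$, classes with more than $J$ members contribute variance $O(2^{-J}n^{t_i})$, uniformly in $J$.

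Among the finitely many other classes, those with $\delta(\tau)<t_i$ are negligible after normalization. Those with $\delta(\tau)=t_i$ and a nonzero coefficient satisfy the hypotheses of Lemma B.2. Letting $n\to\infty$ and then $J\to\infty$ proves joint normality. It also proves locally uniform convergence of the covariances to
$$\Sigma_{ij}(b)=\mathbf 1[t_i=t_j]\sum_{\tau:\,\delta(\tau)=t_i}\kappa_\tau(b)\,D_\tau\psi_i\,D_\tau\psi_j . \tag{B.3}$$
This matrix is block diagonal by level, and each block is a Gram matrix with positive weights. Part (iii) follows. ∎

### B.3. Proof of Proposition 2

Let $f$ be the indicator of an event that is invariant under relabeling. For $G$ on $[n]$, put
$$\varphi(G)=\mathrm Ef(g\cup G)-\mathrm Ef(g).$$
This function is invariant and vanishes at $\emptyset$. Extend it to other graphs by invariance, and by zero on graphs with more than $n$ nodes.

Conditioning on $\xi_F$ gives $\partial\,\mathrm Ef/\partial\theta_F=\varphi(F)$. Hence $\partial\,\mathrm Ef/\partial\mu_j=\varphi(H_j)$. Since $z_F/\rho_F=\xi_F/\beta_F-1$, we also have $\mathrm E[f(g)z^C]=\rho^CD_C\varphi$ for $C\neq\emptyset$. By Bessel's inequality,
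$$\sum_{C\ne\emptyset}\rho^C(D_C\varphi)^2\le\operatorname{var}f\le1 .$$
All copies of a fixed $C$ contribute equally, so $|D_C\varphi|=O(n^{-\delta(C)/2})$. The hypothesis now gives
$$\Big|\sum_jc_j\frac{\partial\,\mathrm Ef}{\partial\mu_j}\Big|\le Kn^{-t/2}, \tag{B.4}$$
uniformly in $f$ and locally uniformly in $b$.

Suppose that an estimator $\tilde b_\ell$ has error $o_p(n^{t/2-x_\ell})$ throughout an open set. Choose concentric closed balls $Q\subsetneq Q'$ of positive radius in that set. For $b\in Q$, let $b'$ correspond to $\mu+\lambda n^{t/2}c$, so that
$$1-\beta_j'=(1-\beta_j)\exp\big(-\lambda c_jn^{t/2}/N(H_j)\big).$$
Because $t\le2x_j$ whenever $c_j\ne0$, we can fix $\lambda>0$ so small that, for all large $n$:

- the path from $b$ to $b'$ stays in $Q'$;
- the affine map $b\mapsto b'$ has Jacobian determinant at least $1/2$;
- $|b_\ell'-b_\ell|\ge2\lambda'n^{t/2-x_\ell}$ for some fixed $\lambda'>0$;
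- $K\lambda\le1/2$, where $K$ is the constant in (B.4) for $Q'$.

The total variation distance between the laws at $b$ and $b'$ is attained on an invariant event. By (B.4) it is at most $1/2$. Therefore the error probability
$$p_n(b)=\mathrm P_b\big(|\tilde b_\ell-b_\ell|\ge\lambda'n^{t/2-x_\ell}\big)$$
satisfies $p_n(b)+p_n(b')\ge1/2$ for every $b\in Q$. Integrating gives
$$3\int_{Q'}p_n(b)\,db\ge\tfrac12\operatorname{vol}(Q).$$
But $p_n\to0$ pointwise on $Q'$, so the integral tends to zero by dominated convergence. This is a contradiction. ∎
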